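# Exact Posterior Exponents for Nonparametric Binary and Poisson Regression with Untruncated Links

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when, in possibly misspecified binary and Poisson regression, the posterior probability of every set decays almost surely at the Kullback–Leibler divergence rate. Chatterjee and Bhattacharya (2020) stated this property for differentiable process priors and truncated links. We prove it for every log-concave prior with continuous paths when the negative log-likelihood grows linearly, as for the logistic link. We also prove it for every continuous Gaussian process prior when the growth is quadratic, as for the probit link. Neither result needs truncation, smoothness or any condition on the covariate distribution, and both growth orders are optimal. For Poisson regression with the log link on the $d$-dimensional cube, the property holds for Matérn priors of smoothness above $\max\{1/2,d(d-1)/2\}$ and fails below that value. For general process priors we find the sharp tail condition on the Lipschitz constant. The earlier tail condition is shown to be insufficient.

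## 1 Introduction

Bayesian regression for binary or count responses usually passes a stochastic process $\eta$ through a link function. When the model may be wrong, the fit of $\eta$ is measured by its Kullback–Leibler (KL) divergence from the truth. Building on Shalizi (2009), Chatterjee and Bhattacharya (2020, Theorems 7 and 8) state that the posterior probability of a set $A$ behaves like $e^{-nJ(A)}$, where $J(A)$ is the smallest excess divergence in $A$. They assume differentiable paths with certain tail bounds, a bounded true function, and a link truncated away from the boundary. Truncation rules out the logistic, probit and log links.

Most related work concerns concentration rather than the exact exponent. For well-specified binary regression with Gaussian priors, Ghosal and Roy (2006) prove consistency and van der Vaart and van Zanten (2008a) obtain rates, in distances weaker than KL divergence. Agapiou, Dashti and Helin (2021) develop a contraction theory for a family of log-concave series priors. Kleijn and van der Vaart (2006) treat misspecification under entropy conditions, and de Heide et al. (2020) do so by tempering the likelihood. Su and Mukherjee (2021) obtain exponents on compact parameter spaces. Mildner (2026) proves almost sure concentration by assuming a bound on the prior mass of the parameters that overfit the sample. Proving such a bound is our main task.

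Without truncation, $\eta$ can have a tall spike on a set that the sample misses. Its KL divergence is then large while its likelihood is unaffected. In this article we determine when the prior controls such spikes.

| Growth of the negative log-likelihood | Typical link | The exact exponent holds for |
|---|---|---|
| linear | logistic, softplus | every continuous log-concave prior, any covariate law |
| quadratic | probit | every continuous Gaussian prior, any covariate law |
| exponential | log | Matérn priors on $[0,1]^d$ with $\nu>\max\{\frac12,\binom d2\}$, covariate density bounded below |

Each row is sharp. To our knowledge these results are new.

The first two rows are borderline cases, in which summing entropy bounds over spike heights loses a factor $\log n$. We avoid this loss with a multiscale code built from the small-ball probabilities of the prior. The construction is modelled on Talagrand's growth functionals and ellipsoid theorem (Talagrand, 2014). Related chaining arguments for random matrices appear in Rudelson (1999) and van Handel (2018). Our version applies to arbitrary log-concave measures, and one code serves many sample sizes at once, which gives almost sure convergence.

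Section 2 states the property under study. Sections 3 and 4 describe the two models, and Section 5 gives the assumptions. The main results are in Section 6 and their sharpness is in Section 7. Section 8 treats prediction under misspecification, and Section 9 concludes. The proofs of the theorems are in the Appendix.

## 2 An outline of Shalizi's conclusion

Let $Z_i=(X_i,Y_i)$ be independent with common law $P$, and let $Q$ be the law of $X_i$ on a compact metric space $\mathfrak X$. Write $P_n$ for the empirical measure and $Pf=\int f\,dP$. The prior $\pi$ is a Borel probability measure on $\Theta=C(\mathfrak X)$.

Given $X=x$, the model gives $Y=y$ the probability $e^{-\ell(\eta(x),y)}$. Put
$$g=1+\ell\ge1,\qquad g_\eta(x,y)=g(\eta(x),y).$$
The posterior is $\pi_n(d\eta)\propto e^{-nP_ng_\eta}\pi(d\eta)$.

The KL divergence rate $h(\eta)$ is the $Q$-average of the KL divergence between the true and the modelled conditional laws. It differs from $Pg_\eta$ by a constant. Let $h(A)$ be the $\pi$-essential infimum of $h$ on $A$, and let $J(A)=h(A)-h(\Theta)$. We study the following property.

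> **(E)** Almost surely, for all Borel sets $A$ with $\pi(A)>0$ simultaneously,
> $$\lim_{n\to\infty}\frac1n\log\pi_n(A)=-J(A).$$

Property (E) contains both conclusions of Theorems 7 and 8 of Chatterjee and Bhattacharya, without their restrictions on $A$. Our proofs do not use Shalizi's theorems.

## 3 Model setup for binary regression

Here $Y\in\{0,1\}$, the link $H$ takes values in $(0,1)$, and
$$\ell(u,y)=-y\log H(u)-(1-y)\log(1-H(u)).$$

## 4 Model setup for Poisson regression

Here $Y\in\{0,1,2,\dots\}$, the link $H$ takes values in $(0,\infty)$, and
$$\ell(u,y)=H(u)-y\log H(u)+\log y!.$$
The log link is $H(u)=e^u$, and the softplus link is $H(u)=\log(1+e^u)$.

## 5 Assumptions and their discussion

**Assumption 1.** $H$ is continuous and nondecreasing. In the Poisson model, $E(Y\mid X)\ge m_0$ and $E(Y^2\mid X)\le m_1$ for some constants $0<m_0,m_1<\infty$.

**Assumption 2 (growth of order $p$).** For every $y$ and $\theta>0$ there is $C$ such that
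$$g(v,y)\le(1+\theta)g(u,y)+C|u-v|^p\qquad\text{for all }u,v\in\mathbb R.$$

**Assumption 3.** $\mathfrak X=[0,1]^d$, the law $Q$ is at least a positive multiple of Lebesgue measure, and $\log g(\cdot,y)$ is uniformly continuous for each $y$. In the binary model, $P(Y=1\mid X)$ is bounded away from 0 and 1.

### 5.1 Discussion of the assumptions

Assumption 1 is in force throughout. It places no restriction on $P$ in the binary model, and counts need not be Poisson distributed. It implies that the sublevel sets of $g(\cdot,y)$ are intervals. Assumptions 2 and 3 are alternatives, and no theorem uses both.

Assumption 2 holds whenever $g(\cdot,y)^{1/p}$ is uniformly continuous. With $p=1$ this covers the logistic, Cauchy and softplus links and all truncated binary links. With $p=2$ it covers the probit link: there $\ell\ge0$ and $\ell''\le1$, so $|\ell'|\le\sqrt{2\ell}$.

If $g(\cdot,y)$ is regularly varying at $\pm\infty$, Assumption 2 is equivalent to $g(u,y)=O(|u|^p)$. Indeed, the uniform convergence theorem gives $\epsilon>0$ such that $g(v,y)\le(1+\theta)g(u,y)$ whenever $|u-v|\le\epsilon(1+|v|)$. The growth bound handles all other pairs.

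Assumption 3 also admits the log and complementary log-log links.

We call $\pi$ *log-concave* if all its finite-dimensional distributions are log-concave. Examples are Gaussian processes, series with independent Laplace or uniform coefficients, and any of these conditioned on a closed convex set of positive probability.

## 6 Main results on posterior convergence

**Theorem 1.** *In both models, (E) holds in each of the following cases:*

1. *$\pi$ is log-concave and Assumption 2 holds with $p=1$;*
2. *$\pi$ is Gaussian and Assumption 2 holds with $p=2$.*

Faster growth requires some smoothness. Let $\operatorname{Lip}(\eta)$ be the Lipschitz constant of $\eta$, let $C^\alpha$ denote the Hölder space, and put
$$\alpha_d=\max\{1/2,\ d(d-1)/2\}.$$

**Theorem 2.** *Under Assumption 3, (E) holds in each of the following cases:*

1. *in either model, $\pi$ is any prior such that*
$$\frac{\log\pi(\operatorname{Lip}(\eta)>t)}{t^d\log t}\to-\infty\qquad(t\to\infty);$$
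2. *the model is Poisson with the log link, and $\pi$ is centred Gaussian with paths in $C^\alpha$ for some $\alpha>\alpha_d$.*

## 7 Sharpness of the conditions

In this section $Q$ is uniform on $[0,1]^d$. The data follow the model with a true function $\eta_0$ in the support of $\pi$, so $h(\Theta)=0$.

**Theorem 3.**

1. *Let $p\in\{1,2\}$ and $0\le\alpha<d/p$. Suppose that $H$ is strictly increasing on $[0,1]$ and that, for some $y$,*
$$\limsup_{|u|\to\infty}\ \ell(u,y)^{1/p-\alpha/d}/|u|=\infty.$$
*Then there are $\eta_0\in C^\infty$ and a prior with $C^\alpha$ paths, log-concave if $p=1$ and Gaussian if $p=2$, such that $\limsup_n\pi_n(h>1)=1$ almost surely.*
2. *In the Poisson model with the log link and $\eta_0=0$, every Matérn prior of smoothness $\nu<\alpha_d$ satisfies $\limsup_n n^{-1}\log\pi_n(h>1)=0$ almost surely. In particular, (E) fails.*
3. *In the same model, (E) fails for some prior satisfying $\pi(\operatorname{Lip}(\eta)>t)\le e^{-ct^d\log t}$ for some $c>0$ and all large $t$.*

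Take $\alpha=0$ in part 1, and suppose that $H$ is strictly increasing and $g$ is regularly varying. Then (E) holds for all log-concave priors and all admissible $P$ **if and only if** $\ell$ grows at most linearly. It holds for all Gaussian priors **if and only if** $\ell$ grows at most quadratically. Matérn paths lie in $C^\alpha$ for every $\alpha<\nu$, so part 2 and Theorem 2 identify $\alpha_d$ as the Matérn threshold.

**Remark 1.** Theorems 7 and 8 of Chatterjee and Bhattacharya do not hold in their stated generality. Their prior condition is that $\|\eta\|_\infty$ and each $\|\partial_j\eta\|_\infty$ exceed $\exp((\beta n)^{1/4})$ with probability $O(e^{-\beta n})$.

For the Poisson model, apply Theorem 3(1) with $H(u)=1+e^u$, $p=2$, $\alpha=1$ and $d\ge3$. All their assumptions hold, but the posterior is inconsistent in KL divergence.

For the binary model we use a device from Diaconis and Freedman (1993) and Barron, Schervish and Wasserman (1999). Take a symmetrically truncated logistic link and $\eta_0=0$, and put prior mass $1/2$ at 0. With probability $w_m\propto e^{-(\log m)^5}$, place a rescaled copy of a fixed smooth bump on each of the $m^d$ grid cubes, with independent fair signs. This prior satisfies their condition, and all its nonzero functions have the same divergence $h_1>0$.

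For $m=n^4$, almost surely the first $n$ covariates eventually lie in distinct cubes. The likelihood ratio averaged over the signs then equals 1. Hence $\pi_n(\eta\ne0)\ge w_{n^4}=e^{-o(n)}$, whereas $J(\{\eta\neq0\})=h_1$.

## 8 Consequences of model misspecification

**Corollary.** *In either case of Theorem 1, $\int h\,d\pi_n\to h(\Theta)$ almost surely. Hence the $Q$-averaged KL divergence from the true conditional law to the posterior predictive law has upper limit at most $h(\Theta)$.*

*Proof.* Lemma A.1(i) below and Assumption 2 give $h(\eta)\le C(1+\|\eta\|_\infty^p)$. By (F1) below, $h$ has an exponential tail under $\pi$. The normalizing constant of $\pi_n$ is eventually at least $e^{-C'n}$, by the proof of Lemma A.2. So $\int_{h>Vn}h\,d\pi_n\to0$ for a large constant $V$. By (E), the set $\{h(\Theta)+\epsilon<h\le Vn\}$ eventually contributes at most $Vne^{-n\epsilon/2}$. This proves the first claim, and Jensen's inequality gives the second. ∎

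For logistic or probit regression with a prior of full support, $h(\Theta)=0$ for every $P$. To see this, clip the true probability to $[\epsilon,1-\epsilon]$ and approximate its image under $H^{-1}$ by uniformly bounded continuous functions. The true probability may therefore be nowhere continuous and may take the values 0 and 1.

## 9 Conclusion and future work

For linear and quadratic growth, log-concavity and Gaussianity respectively replace both truncation and smoothness. For the log link, the smoothness needed on the cube grows quadratically with the dimension. We have not treated non-random designs, non-monotone links, shrinking neighbourhoods, or the critical Matérn smoothness $\nu=\alpha_d$.

# Appendix

## A Known results and a reduction

Write $c_\delta=-\log\pi(\|\eta\|_\infty\le\delta)$. We use three known facts.

**(F1)** (Borell, 1974; Fernique, 1970.) Let $\pi$ be log-concave ($p=1$) or centred Gaussian ($p=2$). If a measurable seminorm $\mathsf N$ satisfies $\pi(\mathsf N\le r)\ge3/4$, then $\pi(\mathsf N>tr)\le e^{-c_*t^p}$ for $t\ge1$, with $c_*>0$ universal.

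**(F2)** (van der Vaart and van Zanten, 2008b, Section 5.) Let $\pi$ be centred Gaussian with reproducing kernel Hilbert space $\mathbb H$. Then $c_\delta<\infty$, and $\pi(\|\eta-f\|_\infty\le\delta)\ge\exp(-\|f\|_{\mathbb H}^2/2-c_\delta)$ for $f\in\mathbb H$.

**(F3)** (van der Vaart and van Zanten, 2011.) The Matérn process on $[0,1]^d$ has spectral density proportional to $(1+|\omega|^2)^{-\nu-d/2}$. Its paths lie in $C^\alpha$ for $\alpha<\nu$. Restrictions of Sobolev functions satisfy $\|f\|_{\mathbb H}\le C\|f\|_{H^{\nu+d/2}(\mathbb R^d)}$.

Put $g^M_\eta=g_\eta1\{y\le M\}$.

**Lemma A.1.**

(i) *There are $\epsilon_M\to0$ such that $Pg^M_\eta\ge(1-\epsilon_M)Pg_\eta$ for all bounded measurable $\eta$.*

(ii) *Under Assumption 3, $\sum_{y\le M}g(u,y)\le C_ME[g(u,Y)\mid X]$ for all $u$.*

(iii) *In the Poisson model, $|\log H(u)|\le CE[g(u,Y)\mid X]$ for all $u$.*

*Proof.* The binary case is immediate. In the Poisson case let $\lambda=H(u)$ and $w=1+\lambda+|\log\lambda|$. Then $g(u,y)\le(1+y+\log y!)w$. Since $m=E(Y\mid X)$ lies in $[m_0,\sqrt{m_1}]$,
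$$E[g(u,Y)\mid X]\ge\max\{1,\lambda-m\log\lambda\}\ge cw.$$
This gives (ii) and (iii). It also gives (i), with $\epsilon_M=(m_1/c)\sup_{y>M}(1+y+\log y!)/y^2$. ∎

Call a sequence of random sets $\mathcal B_n$ *negligible* if $n^{-1}\log\pi(\mathcal B_n)\to-\infty$ almost surely. Define
$$\mathcal B_n(a,b)=\{\eta:\ P_ng_\eta\le a,\ Pg_\eta\ge b\}.$$
The next lemma is a standard Laplace argument. Compare Mildner (2026, Theorem 3.4).

**Lemma A.2.** *If $\mathcal B_n(a,b)$ is negligible for all $0<a<b$, then (E) holds.*

*Proof.* Work on the event where negligibility holds for all rational $a<b$ and $P_ng_\eta\to Pg_\eta$ for $\pi$-almost every $\eta$. By Fubini's theorem this event has probability one.

Let $b_A$ be the essential infimum of $Pg_\eta$ on $A$, and let $D_n(A)=\int_Ae^{-nP_ng_\eta}d\pi$. For $b>b_A$, Fatou's lemma gives $e^{nb}D_n(A)\to\infty$. For rational $a<b<b_A$,
$$D_n(A)\le e^{-na}+\pi(\mathcal B_n(a,b)).$$
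Thus $n^{-1}\log D_n(A)\to-b_A$. Since $\pi_n(A)=D_n(A)/D_n(\Theta)$, (E) follows. ∎

## B Proof of Theorem 1

In Sections B.1 and B.2, either $p=1$ and $\pi$ is log-concave with 0 in its support, or $p=2$ and $\pi$ is centred Gaussian. In both cases $c_\delta<\infty$. For finite $S\subset\mathfrak X$, let $B_S(f,r)=\{\eta:\max_S|\eta-f|\le r\}$.

### B.1 Two properties of the prior

**Lemma B.1.**

(i) *For $0<s\le1$ and $r,\delta>0$,*
$$\pi(B_S(sf,sr+\delta))\ge e^{-c_\delta}\,\pi(B_S(f,r))^{s^p}.\tag{B.1}$$

(ii) *Given $K,\delta>0$, there is $n_0$ such that for all $n\ge n_0$ and $|S|\le2n$,*
$$\pi\{\eta:\ \pi(B_S(\eta,\delta))<e^{-(2K+4)n}\}\le e^{-Kn}.$$

*Proof.* (i) For $p=1$, the ball on the left contains $sB_S(f,r)+(1-s)B_S(0,\delta)$, and log-concavity applies.

For $p=2$, write $\eta|_S$ as a linear image of a standard normal vector with law $\gamma$. Let $C$ and $D$ be the preimages of $B_S(f,r)$ and $B_S(0,\delta)$. We may assume that $C$ is nonempty. Let $z$ be its point nearest to 0. Then $C\subset\{x:\langle x,z\rangle\ge|z|^2\}$, so $\gamma(C)\le e^{-|z|^2/2}$. Symmetry of $D$ gives $\gamma(sz+D)\ge e^{-s^2|z|^2/2}\gamma(D)$. The set $sz+D$ is mapped into the ball on the left of (B.1).

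(ii) We bound a sum of square roots of prior masses, as in Walker (2004). Partition $\mathbb R^S$ into grid cubes of side $\delta$, and sort them by coordinate parities into at most $4^n$ classes. Within one class, the centres $f$ are at least $2\delta$ apart, so the balls $B_S(f/2,3\delta/8)$ are disjoint.

Apply (B.1) with $s=1/2$, $r=\delta/2$, and $\delta/8$ in place of $\delta$. This gives
$$\sum_{\text{cubes}}\pi(\eta|_S\in\text{cube})^{1/2}\le4^ne^{c_{\delta/8}}.$$
So the cubes of mass below $e^{-(2K+4)n}$ have total mass at most $4^ne^{c_{\delta/8}-(K+2)n}$, which is at most $e^{-Kn}$ for large $n$. Finally, $B_S(\eta,\delta)$ contains the cube of $\eta$. ∎

### B.2 A multiscale code

Fix $\delta,\tau>0$ and finite sets $S_1\subset\dots\subset S_N\subset\mathfrak X$. Write $\tau_j=2^{-j}\tau$, $\|f\|_n=\max_{S_n}|f|$ and $B_n=B_{S_n}$.

**Lemma B.2.** *There are countable families $\mathcal U_0,\mathcal U_1,\dots$ of functions in $\Theta$, with repetitions allowed, and lengths $L(u)\ge0$ with $\sum_j\sum_{u\in\mathcal U_j}e^{-L(u)}\le1$, which have the following property.*

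*Suppose that $n\le N$, $\kappa>0$ and $\pi(B_n(\eta,\delta))\ge e^{-\kappa n}$. Then, for the indices $j\ge 0$ with $\tau_j\ge\delta n^{-1/p}$, there are $u_j\in\mathcal U_j$ such that*
$$\|n^{-1/p}\eta-u_j\|_n\le4\tau_j,\qquad\sum_j\tau_j^pL(u_j)\le C_0\{\kappa\delta^p+(1+c_\delta)\tau^p\}.\tag{B.2}$$
*The constant $C_0$ is universal.*

*Proof.* Let $\mu_j$ be the image of $\pi$ under multiplication by $\tau_j/\delta$.

*Construction.* For a parent $u\in\mathcal U_{j-1}$ and integers $0\le k\le l$, consider all pairs $(f,n)$ with $n\le N$ and
$$\|f-u\|_n\le8\tau_j,\qquad\mu_j(B_n(u,10\tau_j))\le e^{-k},\qquad\mu_j(B_n(f,2\tau_j))\ge e^{-l}.$$
For $j=0$ use a single formal parent of length 0, take $k=0$, and keep only the last condition.

Select a remaining pair $(f',n')$ with $n'$ as large as possible. Delete every remaining pair $(f,n)$ with $\|f-f'\|_n\le4\tau_j$, and repeat.

A pair $(f'',n'')$ selected later has $n''\le n'$ and $\|f''-f'\|_{n''}>4\tau_j$. So the balls $B_{n'}(f',2\tau_j)$ of the selected pairs are disjoint. For $j\ge1$ they all lie in $B_{\underline n}(u,10\tau_j)$, where $\underline n$ is the least index occurring among the pairs, and this ball has mass at most $e^{-k}$. Hence, for every $j\geq 0$, the procedure stops after at most $e^{l-k}$ selections.

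Put each selected $f'$ into $\mathcal U_j$, with length
$$L(f')=L(u)+l-k+2\log(k+2)+2\log(l+2).$$
Since $(\sum_{k\ge0}(k+2)^{-2})^2<1/2$, the weights $e^{-L}$ on $\mathcal U_j$ sum to at most $2^{-j-1}$.

*Encoding.* Let $f=n^{-1/p}\eta$ and $E_j=-\tau_j^p\log\mu_j(B_n(f,2\tau_j))$. Apply (B.1) to $B_n(\eta,\delta)$ with $s=\delta n^{-1/p}/\tau_j\le1$. This gives
$$0\le E_j\le\mathcal E:=\kappa\delta^p+c_\delta\tau^p.$$
Choose the $u_j$ successively, using $k_0=0$ and
$$k_j=\lfloor-\log\mu_j(B_n(u_{j-1},10\tau_j))\rfloor,\qquad l_j=\lceil E_j/\tau_j^p\rceil.$$
For $j\ge1$, the bound $\|f-u_{j-1}\|_n\le8\tau_j$ gives
$$B_n(f,2\tau_j)\subset B_n(u_{j-1},10\tau_j)\subset B_n(f,18\tau_j).$$
So $k_j\le l_j$, and $(f,n)$ is among the pairs considered for $(u_{j-1},k_j,l_j)$. Let $u_j$ be the selected function that deleted it. This proves the first part of (B.2).

*Length.* The second inclusion gives $\mu_j(B_n(f,18\tau_j))\ge e^{-k_j-1}$. For $j\ge5$, apply (B.1) to $B_n(\delta f/\tau_j,18\delta)$ with $s=1/32$. Since $18/32+1\le2$,
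$$E_{j-5}\le\tau_j^p(k_j+1+32^pc_\delta).$$
With the convention $E_j=0$ for $j<0$, it follows for every index $j$ in use that
$$\tau_j^p(l_j-k_j)\le E_j-E_{j-5}+(2+32^pc_\delta)\tau_j^p.$$
The differences telescope to at most $5\mathcal E$. The logarithmic terms, weighted by $\tau_j^p$, contribute at most
$$\sum_j4\tau_j^p\log(3+\mathcal E/\tau_j^p)\le\sum_j4\Big(2\tau_j^p+\sqrt{\mathcal E\tau_j^p}\Big)\le C(\mathcal E+\tau^p).$$
Finally, with $L(u_{-1})=0$, we have $\sum_j\tau_j^pL(u_j)\le2\sum_j\tau_j^p\{L(u_j)-L(u_{j-1})\}$. This proves (B.2). ∎

### B.3 Reductions

Fix $M$ and write $G_\eta=g_\eta^M$. By Lemmas A.1(i) and A.2, it suffices to show that
$$\mathcal B_n=\{\eta:\ P_nG_\eta\le a,\ PG_\eta\ge b\}$$
is negligible for all $M$ and all $0<a<b$. By Assumption 2, for each $\theta\in(0,1)$ there is $c\in(0,1)$ such that, for $y\le M$,
$$|u-v|\le c\,g(v,y)^{1/p}\quad\Longrightarrow\quad g(v,y)\le(1+\theta)g(u,y).\tag{B.3}$$

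We may assume that $\pi$ is as in Section B.1. To see this, let $\eta_*$ be a point of its support, taken to be the mean when $p=2$. Let $\tilde\eta=\eta+(\zeta-1)\eta_*$, with $\zeta$ an independent standard normal variable. The law of $\tilde\eta$ is of the required type.

The event $|\zeta-1|\|\eta_*\|_\infty\le c$ has positive probability and is independent of $\eta$. On this event, (B.3) shows that $G_\eta$ and $G_{\tilde\eta}$ agree within a factor $1+\theta$. Take $\theta$ with $(1+\theta)^2a<b$. Negligibility for $\tilde\eta$ with constants $(1+\theta)a$ and $b/(1+\theta)$ then implies negligibility for $\eta$.

### B.4 Choice of constants and of the sieve

Fix $K>0$. Choose $\theta\in(0,1/4)$ such that $(1-2\theta)(1-\theta)b-2\theta>a$, and let $c$ be as in (B.3). By (F1), choose $V$ with $\pi(\|\eta\|_\infty>Vn^{1/p})\le e^{-Kn}$ for all $n$. Put
$$\Lambda_j=2(M+1)\log(2V/\tau_j+12),\qquad x_0=\tau^{-p/2}.$$
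Fix $\delta\le c\theta^{1/p}/20$ so small that, for all sufficiently small $\tau$,
$$\frac{(20/c)^p}{\theta}\Big[C_0\{(2K+4)\delta^p+(1+c_\delta)\tau^p\}+\sum_{j\ge0}\tau_j^p(\Lambda_j+x_0)\Big]\le\theta.\tag{B.4}$$
This is possible because the terms containing $\tau$ tend to zero with $\tau$. Fix such a $\tau$ with $\tau^p\le\theta^2b/4$.

The modulus of continuity $\omega_\rho(\eta)$ is a seminorm and tends to 0 as $\rho\to0$. So (F1) gives $\rho>0$ such that $\pi(\omega_\rho(\eta)>c\tau n^{1/p})\le e^{-Kn}$ for all $n$.

Partition $\mathfrak X$ into finitely many Borel cells of diameter at most $\rho$. Call a set $\text{cell}\times\{y\}$ with $y\le M$ an *atom* if it has positive $P$-probability. Define
$$\mathcal G_n=\{\eta:\ \|\eta\|_\infty\le Vn^{1/p},\ G_\eta\le\tau^pn\text{ on every atom}\}.$$

Suppose that $\omega_\rho(\eta)\le c\tau n^{1/p}$ and that $G_\eta>\tau^pn$ somewhere on an atom. By (B.3), $G_\eta>\tau^pn/2$ on that whole atom. The empirical frequencies of the atoms have positive limits, so eventually $P_nG_\eta>a$ for all such $\eta$. Hence, almost surely,
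$$\pi(\mathcal B_n\setminus\mathcal G_n)\le2e^{-Kn}\quad\text{for all large }n.\tag{B.5}$$

### B.5 Comparison with a second sample

Let $(Z_i')$ be an independent copy of the data, with empirical measures $P_n'$. Put
$$\mathcal B_n'=\{\eta\in\mathcal G_n:\ P_nG_\eta<(1-2\theta)P_n'G_\eta-2\theta\}.$$
Take $n_0\ge\theta/\tau^p$ large enough for Lemma B.1(ii). We claim that
$$\Pr\{\pi(\mathcal B_n')\le e^{-Kn}\text{ for all }n\ge n_0\}\ge1-e^{-x_0}.\tag{B.6}$$

It suffices to prove this for $n_0\le n\le N$, with $N$ arbitrary. Condition on the unordered pairs $\{Z_i,Z_i'\}$, $i\le N$. The remaining randomness consists of independent fair swaps. Apply Lemma B.2 with $S_n$ the set of covariates of the first $n$ pairs. The resulting code does not depend on the swaps.

*A deviation bound for coded sets.* For $u\in\mathcal U_j$, consider the sets
$$D=\{(x,y):\ y\le M,\ u(x)\notin\tilde I_y\},$$
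where each $\tilde I_y$ is either empty or a closed interval with endpoints in $\tau_j\mathbb Z\cap[-V-5\tau_j,V+5\tau_j]$. There are at most $e^{\Lambda_j}$ such sets for each $u$.

The variables $d_i=1_D(Z_i')-1_D(Z_i)$ are conditionally independent and symmetric, with $|d_i|$ fixed. So $\exp\sum_{i\le n}(\theta d_i-\theta^2d_i^2/2)$ is a supermartingale. Also $d_i^2\le1_D(Z_i)+1_D(Z_i')$. By the maximal inequality and a union bound, with probability at least $1-e^{-x_0}$,
$$(1-\tfrac\theta2)P_n'(D)\le(1+\tfrac\theta2)P_n(D)+\frac{L(u)+\Lambda_j+x_0}{n\theta}\tag{B.7}$$
for all $j,u,D$ and all $n\le N$. We work on this event.

*Approximation of level sets.* Let $\eta\in\mathcal G_n$ satisfy $\pi(B_n(\eta,\delta))\ge e^{-(2K+4)n}$. Put $f=n^{-1/p}\eta$, and let $u_j$ be given by Lemma B.2. For $t\in[\theta,\tau^pn]$, define $j=j(t)$ by
$$10\tau_j\le c(t/n)^{1/p}<20\tau_j.$$
Then $j\ge0$ and $\tau_j\ge\delta n^{-1/p}$, so $u_j$ is defined.

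The set $I_y=\{w\in[-V,V]:g(n^{1/p}w,y)\le t\}$ is a closed interval, possibly empty. Enlarge it by $4\tau_j$ on each side and round outwards to $\tau_j\mathbb Z$. Call the result $\tilde I_y$, and let $D$ be the set determined by $u_j$ and these intervals. For $x\in S_n$ and $y\le M$:

- If $G_\eta(x,y)\le t$, then $f(x)\in I_y$. So $u_j(x)\in\tilde I_y$.
- If $G_\eta(x,y)>(1+\theta)t$, then by (B.3) $f(x)$ is at distance at least $10\tau_j$ from $I_y$. So $u_j(x)$ is at distance at least $6\tau_j$ from $I_y$ and lies outside $\tilde I_y$.

On both samples, therefore,
$$\{G_\eta>(1+\theta)t\}\subset D\subset\{G_\eta>t\}.$$

*Integration.* Insert these inclusions in (B.7) and integrate over $t\in[\theta,\tau^pn]$. Each value of $j$ is used on a set of length at most $n(20\tau_j/c)^p$. By (B.2) and (B.4), the last term of (B.7) integrates to at most $\theta$.

Almost surely every sample point with $y\le M$ lies in an atom, so $G_\eta\le\tau^pn$ on both samples. We obtain
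$$(1-\tfrac\theta2)\Big(\frac{P_n'G_\eta}{1+\theta}-\theta\Big)\le(1+\tfrac\theta2)P_nG_\eta+\theta.$$
This implies $P_nG_\eta\ge(1-2\theta)P_n'G_\eta-2\theta$, so $\eta\notin\mathcal B_n'$. Lemma B.1(ii) now gives (B.6).

### B.6 Removal of the second sample

Condition on the original data, and let $\eta\in\mathcal B_n\cap\mathcal G_n$. The variance of $P_n'G_\eta$ is at most $\tau^pPG_\eta$. By Chebyshev's inequality, $P_n'G_\eta\ge(1-\theta)PG_\eta$ with probability at least $1-\tau^p/(\theta^2b)\ge3/4$. In that case $\eta\in\mathcal B_n'$, by the choice of $\theta$.

By Fubini's theorem and Markov's inequality, with conditional probability at least $1/2$,
$$\pi(\mathcal B_n')\ge\tfrac12\pi(\mathcal B_n\cap\mathcal G_n).$$
Apply this at the first $n\ge n_0$ for which $\pi(\mathcal B_n\cap\mathcal G_n)>2e^{-Kn}$. This index depends only on the original data. By (B.6), it is finite with probability at most $2e^{-x_0}$.

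Together with (B.5), this shows that $\pi(\mathcal B_n)\le4e^{-Kn}$ for all large $n$, with probability at least $1-2e^{-x_0}$. The sets $\mathcal B_n$ do not depend on $\tau$ or $K$. Let $\tau\to0$, so that $x_0\to\infty$, and then let $K\to\infty$. Thus $\mathcal B_n$ is negligible, and Theorem 1 is proved. ∎

## C Proof of Theorem 2

**Lemma C.1.** *Under Assumption 3, given $0<a<b$, there are $\gamma,C_1>0$ with the following property. Partition $[0,1]^d$ into cubes of side $1/m_n$, where $m_n=\lfloor(n/(C_1\log n))^{1/d}\rfloor$. Almost surely, for all large $n$, no function with oscillation at most $\gamma$ on every cube belongs to $\mathcal B_n(a,b)$.*

*Proof.* Choose $\theta>0$ with $(1-5\theta)b>a$, and $M$ with $\epsilon_M\le\theta$. Choose $\gamma$ such that $g(u,y)\ge(1-\theta)g(v,y)$ whenever $|u-v|\le\gamma$ and $y\le M$. Put $\theta'=\theta/C_M$.

For a cube $I$, Chernoff's bound shows that
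$$P_n(I\times\{y\})\ge P(I\times\{y\})-\theta'Q(I)$$
fails with probability at most $\exp(-n\theta'^2Q(I)/2)$. For large $C_1$ this is at most $n^{-3}$. So almost surely the inequality eventually holds for all $I$ and all $y\le M$.

Let $\bar\eta$ be constant on each cube and equal to $\eta$ at one of its points. Lemma A.1(i) and (ii) give $P_ng^M_{\bar\eta}\ge(1-2\theta)Pg_{\bar\eta}$. If the oscillations of $\eta$ are at most $\gamma$, then
$$P_ng_\eta\ge(1-\theta)(1-2\theta)Pg_{\bar\eta}\ge(1-\theta)^3(1-2\theta)Pg_\eta\ge(1-5\theta)Pg_\eta.\qquad∎$$

### C.1 General priors

Let $t_n=\gamma m_n/\sqrt d$. By Lemma C.1, eventually $\mathcal B_n(a,b)\subset\{\operatorname{Lip}(\eta)>t_n\}$. Since $t_n^d\log t_n\asymp n$, these sets are negligible. Lemma A.2 gives part 1.

### C.2 Gaussian priors with the log link

By (F1), it suffices to show for each $V$ that $\mathcal B_n(a,b)$ eventually misses the ball $\{\|\eta\|_{C^\alpha}\le V\sqrt n\}$.

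If $d=1$, we may assume $1/2<\alpha<1$. The oscillations on this ball are at most $V\sqrt n\,m_n^{-\alpha}\to0$, and Lemma C.1 applies.

Let $d\ge2$, so that $\alpha>1$. On a cube of side $r\le1$ containing a given point, replace $\eta$ by its Taylor polynomial at that point. Equivalence of norms on polynomials of bounded degree gives
$$\|\nabla\eta\|_\infty\le C\big(r^{-1-d}\|\eta\|_{L^1}+r^{\alpha-1}\|\eta\|_{C^\alpha}\big).$$
Put $a'=\max\{a,Pg_0+1\}$. If $\eta$ is in the ball and $Pg_\eta\le a'+1$, then Lemma A.1(iii) bounds $\|\eta\|_{L^1}$ by a constant. Taking $r=n^{-1/(2\alpha+2d)}$ gives
$$\|\nabla\eta\|_\infty\le Cn^{(d+1)/(2\alpha+2d)}.$$
This exponent is below $1/d$ because $\alpha>d(d-1)/2$. By Lemma C.1, eventually no such $\eta$ lies in $\mathcal B_n(a,b)$ or in $\mathcal B_n(a',a'+1)$.

It remains to consider $\eta\in\mathcal B_n(a,b)$ in the ball with $Pg_\eta>a'+1$. Choose $s\in(0,1)$ with $Pg_{s\eta}=a'+1$. Eventually $P_ng_0\le a'$, and $g(\cdot,y)$ is convex, so $P_ng_{s\eta}\le a'$. Then $s\eta$ lies in the ball and in $\mathcal B_n(a',a'+1)$, which was just excluded. ∎

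## D Proof of Theorem 3

Let $R_n(\eta)$ be the likelihood ratio of $\eta$ against $\eta_0$. Since $\int R_n\,d\pi$ has mean one, almost surely
$$\int R_n\,d\pi\le n^2\quad\text{for all large }n.\tag{D.1}$$

### D.1 The growth orders

Fix a smooth function $\chi$ with $0\le\chi\le1$, supported inside the open unit cube and equal to 1 on at least half of it. Let $\chi_I$ be its rescaled copy on a cube $I$. Choose pairwise disjoint cubes $I_k,I_k^*$ for $k\ge1$, and $b_k>0$ with $\|b_k\chi_{I_k}\|_{C^{k+d}}\le2^{-k}$. Put $\eta_0=2\sum_kb_k\chi_{I_k}$, which is $C^\infty$.

Suppose that the growth hypothesis holds as $u\to+\infty$. Otherwise reverse the sign of $\chi_{I_k'}$ below. For a large $T_k\ge1$ to be chosen, set
$$\Gamma_k=\ell(T_k,y),\qquad q_k=k/\Gamma_k,\qquad n_k=\lfloor\Gamma_k/k^3\rfloor,\qquad\sigma_k=k^{-2}q_k^{\alpha/d}.$$
Let $I_k'\subset I_k^*$ be a cube of volume $q_k$. The prior is the law of
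$$\eta=\sum_k\sigma_k\Big\{\zeta_k\Big(\frac{b_k}{T_k}\chi_{I_k}+2\chi_{I_k'}\Big)+\zeta_k'\chi_{I_k'}\Big\},$$
where the $\zeta_k,\zeta_k'$ are independent with density proportional to $e^{-|z|^p}$. The $k$th term has expected $C^\alpha$ norm $O(k^{-2})$, so the paths lie in $C^\alpha$. The support is the closed linear span of the $\chi_{I_k}$ and $\chi_{I_k'}$, which contains $\eta_0$.

*Choice of $T_k$.* On $I_k$ we have $\eta=\beta_k\chi_{I_k}$ with $\beta_k=\sigma_k\zeta_kb_k/T_k$. The true value of $\beta_k$ is $2b_k$. Let $\tilde\pi_k$ be the posterior of $\beta_k$ based on those of the first $n_k$ observations that fall in $I_k$.

Fix $k$, and let $T_k\to\infty$ along a sequence realizing the growth hypothesis. Then $n_k\to\infty$ and $(T_k/\sigma_k)^p=o(n_k)$. So every fixed neighbourhood of $2b_k$ has prior mass $e^{-o(n_k)}$. By continuity of $\ell$, for each $\epsilon>0$ the integrated likelihood ratio for $\beta_k$ exceeds $e^{-\epsilon n_k}$ with probability tending to one.

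The statistic $\sum_{i\le n_k}Y_i1\{X_i\in I_k\}$ is stochastically increasing in $\beta_k$, and its mean is strictly smaller at $b_k$ than at $2b_k$. Thresholding it gives a test of $2b_k$ against $\{\beta_k\le b_k\}$ whose errors are exponentially small in $n_k$. As in Schwartz (1965), it follows that $E\tilde\pi_k(\beta_k\le b_k)\to0$. Choose $T_k$ so that this expectation is at most $2^{-k}$, $n_k>n_{k-1}$ and $\Gamma_k>\ell(0,y)$.

*Conclusion.* Since $\sum_kn_kq_k<\infty$, almost surely for large $k$ none of the first $n_k$ covariates lies in $I_k'$. Under $\pi_{n_k}$, the coefficient $\beta_k$ then has law $\tilde\pi_k$, and $\zeta_k'$ has its prior law. So, almost surely, the posterior probability that $\sigma_k\zeta_k\ge T_k$ and $\sigma_k|\zeta_k'|\le T_k$ tends to one.

For such $\eta$ we have $\eta\ge T_k$ on half of $I_k'$. Moreover $\ell(u,y)\ge\Gamma_k$ for $u\ge T_k$, because the sublevel sets are intervals. Therefore
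$$Pg_\eta\ge e^{-\ell(0,y)}\Gamma_kq_k/2=ke^{-\ell(0,y)}/2\to\infty.$$
Thus $\pi_{n_k}(h>1)\to1$ almost surely. ∎

### D.2 Matérn priors

We first construct functions $f_n$ such that, for some $c>0$,
$$\|f_n\|_{\mathbb H}^2=o(n),\qquad Qe^{f_n}\to\infty,\qquad Q|f_n|+nQ(f_n>0)=O(n^{-c}).\tag{D.2}$$
Let $\psi$ be smooth with $0\le\psi\le1$, supported in $(-1,1)^d$ and equal to 1 on $[0,1/2]^d$. By (F3), dilating a fixed smooth compactly supported function to scale $r\le1$ gives $\mathbb H$-norm $O(r^{-\nu})$. Let $\epsilon>0$ be small.

For $d=1$, take $f_n(x)=3(\log n)\psi(n^{1+\epsilon}x)$. Then (D.2) holds because $\nu<1/2$.

For $d\ge2$, put $s=n^{1/d+\epsilon}$, $r=s^{-1/(d+1)}n^{-\epsilon}$ and $T=(d+1)\log s$, and take
$$f_n(x)=\psi(x/r)\Big(T-s\sum_ix_i\Big).$$
For small $\epsilon$, the product $sr$ grows like a positive power of $n$. Hence
$$Q(f_n>0)\le(T/s)^d,\qquad Q|f_n|\le Csr^{d+1}=Cn^{-(d+1)\epsilon}.$$
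Integrating over $[0,1/s]^d$ gives $Qe^{f_n}\ge e^{-d}s$. Finally, $\|f_n\|_{\mathbb H}\le Csr^{1-\nu}$. As $\epsilon\to0$, the exponent of $n$ in this bound tends to $(d+\nu)/(d(d+1))$, which is below $1/2$ because $\nu<d(d-1)/2$. This proves (D.2).

Along $n=2^k$, almost surely $f_n\le0$ at all the first $n$ covariates for large $k$, and $P_n(Y|f_n|)\to0$. Fix $\gamma>0$ and let $\|\eta-f_n\|_\infty\le\gamma$. For large $n$ we have $h(\eta)=Q(e^\eta-1-\eta)>1$, and
$$-n^{-1}\log R_n(\eta)=P_n(e^\eta-1-Y\eta)\le e^\gamma-1+\gamma+o(1).$$
By (F2), these $\eta$ have prior mass $e^{-o(n)}$. Apply (D.1) and let $\gamma\to0$. ∎

### D.3 The tail condition

For $n=2^k$, let $m=\lceil(2n/\log n)^{1/d}\rceil$ and consider the $m^d$ grid cubes. For large $k$, each cube misses the first $n$ covariates with probability at least $n^{-1/2}/2$, and these events are pairwise negatively correlated. By the inequalities of Chebyshev and Chernoff and the Borel–Cantelli lemma, almost surely for large $k$ some cube is empty and no cube contains more than $20nm^{-d}$ covariates.

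Fix $\gamma\ge2$ and $V\ge1$. For a cube $I$ with centre $x_I$, put
$$f_I(x)=\big(\log(Vm^d)-\gamma m|x-x_I|_\infty\big)_+.$$
For each $k\ge k_0$, spread prior mass $e^{-2^k}$ equally over these functions, and put the remaining mass at 0. Since $\operatorname{Lip}(f_I)\le\gamma m$ and $m^d\log m\asymp2^k$, the stated tail bound holds.

Integrating over $\{|x-x_I|_\infty\le1/(\gamma m)\}$ gives $Qe^{f_I}\ge V\gamma^{-d}/2$. Also $Qf_I\to0$ as $k\to\infty$. So for large $k_0$, the set $A=\{\eta\ne0\}$ satisfies
$$J(A)\ge V\gamma^{-d}/2-2.$$
On the other hand, if $I$ is empty, then
$$-n^{-1}\log R_n(f_I)\le P_n(e^{f_I}-1)\le20V\sum_{z\in\mathbb Z^d\setminus\{0\}}e^{-\gamma(|z|_\infty-1/2)}\le C_dVe^{-\gamma/2}.$$
By (D.1), $\limsup_nn^{-1}\log\pi_n(A)\ge-1-C_dVe^{-\gamma/2}$. Choose $\gamma$ with $C_de^{-\gamma/2}\le\gamma^{-d}/4$, and then $V>12\gamma^d$. The upper limit then exceeds $-J(A)$, so (E) fails. ∎
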